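# Which Analytic Neurons Can a Fixed Sigmoidal Network Simulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a fixed architecture can reproduce the decisions of one neuron with a real analytic activation and a linear output term. It must do so on every finite set of inputs and weights, but these may be re-encoded arbitrarily in a fixed dimension. Let $M$ be an expansion of the real field by globally subanalytic sets, with or without the exponential function. We prove that an $M$-definable simulator exists on some interval of preactivations if and only if the activation is $M$-definable on some interval. In particular, no sigmoidal architecture simulates an arctangent neuron, and no arctangent architecture simulates a sigmoidal one. The proof gives no growth rate for the size of a simulator.

# Introduction

Karpinski and Macintyre [KM95] carried the VC bounds of Goldberg and Jerrum [GJ93] from polynomial activations to the sigmoid $\sigma(y)=1/(1+e^{-y})$, by a method which applies in many o-minimal structures. VC dimension depends only on the finite sign matrices of an architecture, with inputs as rows and weight vectors as columns. How much of the activation survives in these matrices? Could sigmoidal networks reproduce the matrices of every tame analytic activation, so that the general theory would reduce to this one case?

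For a real analytic $\varphi$, consider the neuron
$$N(z,w)=\varphi(x_1y_1+y_2)+x_2y_3+t-s$$
with input $z=(s,x_1,x_2)$ and weights $w=(t,y_1,y_2,y_3)$.

*Definition.* A set $S\subseteq\mathbf R^m\times\mathbf R^k$ *simulates $\varphi$ on the interval $J$* if, for all finite sets $Z_0$ of inputs and $W_0$ of weights, there are maps $u:Z_0\to\mathbf R^m$ and $v:W_0\to\mathbf R^k$ such that
$$N(z,w)>0\iff (u(z),v(w))\in S$$
whenever $x_1y_1+y_2\in J$ and $N(z,w)\ne0$. Intervals $J$ are nonempty and open.

The maps $u,v$ are arbitrary and may depend on both finite sets. They can evaluate $\varphi$, or any other function, for free. We prove that this freedom does not help.

**Main Theorem.** *Let $M$ be $M_0$ or $(M_0,\exp)$, where $M_0$ expands the real field by globally subanalytic sets. Let $\varphi$ be real analytic on $J$. If an $M$-definable set simulates $\varphi$ on $J$, then the restriction of $\varphi$ to some subinterval is $M$-definable. Conversely, a definable restriction has a definable simulator on its interval.*

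Separations of sigmoidal circuits from threshold or ReLU circuits appear in [MSS91], [DGS96] and [LRWW26]. Simulation by a single bilinear inequality is the subject of sign-rank; see [F02], and [BJ26] for a recent lower bound. Arbitrary encodings between structures are studied in Walsberg's theory of trace definability [W25]. The circuit and sign-rank separations concern piecewise algebraic simulators. Here the simulator may itself be a sigmoidal network, of any fixed depth and with unbounded weights.

For product measures, definable relations have large homogeneous rectangles ([APPRS05], [Ba10], [CS18]). We show that if $\varphi$ is nowhere definable, such rectangles also cover almost all of the decision boundary of $N$. We borrow Forster's normalization [F02], self-correction [BLR93], the averaging method for regularity of functional equations (see [J05]), and Campanato's iteration.

## 1 Model-theoretic Preliminaries

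If $M=(M_0,\exp)$, we add $\exp|_{[0,1]}$ to $M_0$. Until 2.7, *definable* means definable in $M_0$ with parameters.

The structure $M_0$ is a reduct of $\mathbf R_{\rm an}$. It is o-minimal and polynomially bounded, and it has definable choice. By Tamm's theorem [DM94], the analytic locus of a definable function is its $C^n$ locus for some $n$. So $M_0$ has analytic cell decomposition. We also use the following results.

**Theorem 1** (preparation, [DS02]). Let $h(p,y)$ be definable, with $y$ a single variable, and let $\varepsilon>0$. The domain is covered by finitely many definable sets, on each of which
$$h=a(p)\,|y-\theta(p)|^q\,U(p,y),\qquad |U-1|<\varepsilon .$$
Here $a,\theta$ are definable, $y\neq\theta(p)$, and $q\in\mathbf Q$.

**Theorem 2.**

(a) The Hausdorff limits of a bounded definable family form a definable family [LS04]. Hence the locally uniform limits of a definable family of continuous functions on $\mathbf R^n$ lie in one definable family.

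(b) The series field $\mathbf R((\epsilon^{\mathbf Q}))$, with restricted analytic functions evaluated by Taylor expansion, is an elementary extension of $\mathbf R_{\rm an}$ [DMM94].

(c) If $M_0$ defines $\exp|_{[0,1]}$, every $(M_0,\exp)$-definable set is a Boolean combination of sign conditions on terms built from $\exp$, $\log$ and $M_0$-definable functions [DS00, Theorem B].

We write $a\asymp b$ for equality up to a bounded positive factor. A derivative which does not exist is given the value $0$.

**Lemma 3.** Let $h(p,y)$ be definable.

(a) There are $c>0$ and a definable family of nonempty finite sets $T_p$ such that $h(p,\cdot)$ keeps its sign, and varies by a factor at most $2$, on each interval $|y'-y|\le c\operatorname{dist}(y,T_p)$.

(b) For any definable family of nonempty finite sets $T_p$, there are $C$ and definable $h_1,\dots,h_L$ with
$$\min_l|h(p,y)-h_l(p)|\le C\operatorname{dist}(y,T_p)\,|\partial_yh(p,y)|.$$

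*Proof.* For (a), let $T_p$ contain the centres $\theta(p)$ and the endpoints of the pieces in Theorem 1.

For (b) we may enlarge $T_p$. Add the centres and endpoints for $\partial_yh$, and the points of nondifferentiability. Put the values of $h$ on $T_p$ among the $h_l$. If $e\in T_p$ is nearest to $y$ and $r=|y-e|$, then $|y-\theta|\asymp\max(r,|\theta-e|)$. So, apart from boundedly many points, the line splits into boundedly many intervals $r_0<r<r_1$ on which $\partial_yh$ has constant sign and size $\asymp ar^q$.

If $q>-1$, take for $h_l$ the limit of $h$ at $r_0$. If $q<-1$, take the limit at $r_1$. If $q=-1$ and $a\ne0$, then $r_1/r_0$ is uniformly bounded, and either limit works. Indeed, otherwise a pointwise limit along a definable curve of parameters would be a definable function $\asymp\log\xi$ on $(2,\infty)$. $\square$

*Ultrapowers.* Fix a nonprincipal ultrafilter on $\mathbf N$, and let $F$ be the ultrapower of $M_0$. Theorem 1 and Lemma 3 hold over $F$ with real constants. We write $\operatorname{st}$ for the standard part, and $a\ll b$ if $b\neq0$ and $a/b$ is infinitesimal.

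*Internal* sets are ultraproducts of Borel sets. An *encoding* is an ultraproduct of Borel maps of finite range. A finite Borel measure induces a Loeb measure, denoted by the same letter. Loeb measurable sets are approximated from within by internal sets, and Fubini's theorem holds in Keisler's form (see [LW15]). We call a set *positive* if it has positive measure.

## 2 The Main Result

We assume until 2.8 that $\varphi$ is $M$-definable on no subinterval of $J$.

### 2.1 The decision boundary

Fix $a\in J$ and a small $\delta_0>0$. Let $x\in X=(0,\delta_0)^2$ and $y\in Y=(0,\delta_0)\times(a,a+\delta_0)\times(0,\delta_0)$. Absorb $\varphi(a)$ into $t$, and put
$$G(x,y)=\varphi(x_1y_1+y_2)-\varphi(a)+x_2y_3 .$$
Let $Z=(0,1)\times X$ and $W=(0,1)\times Y$, each with Lebesgue measure $\mu$. The boundary
$$\Sigma=\{(z,w)\in Z\times W: s-t=G(x,y)\}$$
carries the measure $\nu=dz\,dy=dw\,dx$. We call $z,w$ *neighbours* if $(z,w)\in\Sigma$. The fibres of $E\subseteq\Sigma$ are written $E_z$ and $E^w$.

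For fixed $y$, the function $z\mapsto s-G(x,y)$ foliates $Z$, and different values of $y_3$ give transversal foliations. The same holds in $W$, with $x_2$ in place of $y_3$. Therefore:

**(AC)** On either side, the joint law of two independent neighbours of a random point is absolutely continuous with respect to $\mu\times\mu$.

This passes to Loeb measures by uniform integrability.

A *box* is a product of internal sets. An internal $A\subseteq{}^*Z$ has a density $\rho_A:Z\to[0,1]$, the weak-$*$ ultralimit of its indicator functions. Fix an infinite integer $H$. Call a countable algebra of internal subsets of ${}^*Z$ *rich* if it makes measurable both $\operatorname{st}z$ and the standard part of the fractional part of $Hs$. Define richness on ${}^*W$ in the same way. Put
$$\tilde Z=Z\times(0,1),\qquad \tilde W=W\times(0,1),\qquad\tilde\Sigma=\Sigma\times(0,1)^2 .$$

**Lemma 4.**

(a) $\nu(A\times B)=\int\rho_A(z)\rho_B(w)\,d\nu$ for every box.

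(b) Let $\alpha(z),\beta(w)$ be scalar encodings. Then $\nu$-almost all pairs are covered by countably many boxes $\{\alpha\in I\}\times\{\beta\in I'\}$, where $I,I'$ are intervals or points that determine the sign of $\alpha-\beta$.

(c) Modulo null sets, the $\sigma$-algebras generated by two rich algebras can be identified with those of $\tilde Z$ and $\tilde W$, so that $\nu$ becomes the product measure on $\tilde\Sigma$.

*Proof.* (a) Let $g_n=1_{B_n}-\rho_B$ and $Rg(z)=\int g(s-G(x,y),y)\,dy$. By (AC), $\|Rg_n\|_2^2$ is the integral of $g_n\otimes g_n$ against a fixed integrable function. So its ultralimit is $0$, and (a) follows.

(b) Cut $F$ at the $n$-quantiles of $\alpha$. A pair is undecided only if $\alpha(z)$ and $\beta(w)$ lie in the same open interval. By Cauchy–Schwarz, the square of the measure of these pairs is at most a constant times the probability that two neighbours $z,z'$ of $w$ have $\alpha$ in the same open interval. This tends to $0$ by (AC).

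(c) Richness makes the conditional measures over $Z$ and $W$ atomless. Rokhlin's skew product theorem gives the identifications, and (a) identifies $\nu$. $\square$

### 2.2 Two lemmas on webs

A *web* at $0\in\mathbf R^n$ consists of a measurable set $A$ of density one at $0$, and smooth functions $\pi_1,\dots,\pi_{2m}$ vanishing at $0$, with pairwise nonparallel gradients there. We scale these gradients to unit length. The indices form two *groups*, $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. Level sets of the $\pi_j$ are *leaves*, and $B_r$ is the ball of radius $r$ about $0$.

For each $j$ choose coordinates $(t,\xi)$, orthonormal at $0$, with $t=\pi_j$. A leaf with $|t|<2r$ is *$r$-full* if $A$ contains all but a fraction $\eta(r)$ of its part $|\xi|<r$. We choose $\eta(r)\to0$ so slowly that the other values of $t$ have measure at most $\eta(r)r$. Transversality gives:

**(T)** For $i\ne j$, a set of values of $\pi_i$ of measure $\kappa r$ occupies a fraction $O(\kappa)$ of each such part of a $j$-leaf.

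**Lemma 5.** Give the leaves and the points of $A$ *levels* in $[0,\infty]$. Suppose that:

- the level of a point is at most twice the largest level of its leaves in either group;
- the level of a leaf is at most twice that of any point of $A$ on it.

There are $\kappa,c,r_1>0$, depending only on the web, with the following property for $r<r_1$. If for each $j$ the leaves $|t|<r$ have level at most $\varepsilon$, outside a set of $t$ of measure $\kappa r$, then every $r$-full leaf with $|t|<(1+c)r$ has level at most $4\varepsilon$. The same holds with both bounds replaced by "finite".

*Proof.* Choose $c$ with $|\langle\nabla\pi_i(0),\nabla\pi_j(0)\rangle|\le1-4c$ for $i\neq j$. On a $j$-leaf with $|t|<(1+c)r$, the points with $|\xi|<cr$ satisfy $|\pi_i|<r$ for all $i\ne j$. Suppose the leaf is $r$-full and $\kappa$ is small. By (T), one of these points lies in $A$ and has all its leaves in the other group of level at most $\varepsilon$. Apply the two hypotheses. $\square$

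A function has an *expansion of order $\gamma$* at $0$ along a submanifold $L$ if it differs from a fixed polynomial by $O(r^\gamma)$ on all but a fraction $o(1)$ of $L\cap B_r$. It is *flat* at $0$ if, in the whole space, its value at $0$ is an expansion of every order.

**Lemma 6.** Let $0\in A$, and let $u:A\to\mathbf R^m$ satisfy
$$F_j(u(z),v_j(\pi_j(z)))=0\qquad(z\in A,\ j\le2m).$$
Assume that the $F_j$ are smooth and scalar, that the $v_j$ are measurable, and that $u$ and $v_j\circ\pi_j$ are continuous on $A$. Assume also that in each group the vectors $n_j=\partial_uF_j(u(0),v_j(0))$ form a basis.

Suppose each $v_j$ has an expansion of order $\beta\ge0$ at $0$, and let $\gamma\in(0,\beta+1)$ be nonintegral. Then one polynomial is an expansion of $u$ of order $\gamma$ along every submanifold $L$ through $0$ in which $A$ has density one and on which all $d\pi_j(0)$ are nonzero.

*Proof.* Let $V_j$ be the expansion of $v_j$, taken to be $v_j(0)$ if $\beta=0$. Discard sets of leaves of density zero, so that $(v_j-V_j)\circ\pi_j=O(|z|^\beta)$ on $A$.

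Put $k=\lfloor\gamma\rfloor$. Choose $\theta$ small, then $\kappa=\theta^{k+1}$, then $r_0$ small. Constants below are independent of $\theta$, and $o(\cdot)$ refers to $r_0\to0$. For $r=\theta^ir_0$ put
$$\varepsilon_r=\varepsilon^*(r/r_0)^\gamma,\qquad \varepsilon^*=r_0+\sup_{A\cap B_{r_0}}|u-u(0)| .$$
Call a smooth function *$r$-small* if its derivatives of order $l\le k+1$ are $O(\varepsilon_rr^{-l})$ on a ball of radius $\asymp r$ about $0$.

We construct polynomials $P_r$ of degree at most $k$, starting from $P_{r_0}=u(0)$, with two properties:

- $|u-P_r|\le\varepsilon_r$ on a subset of $A$ filling all but a fraction $\kappa$ of $B_r$ (the *good* points);
- $P_{\theta r}-P_r$ is $r$-small.

Suppose $P_r$ is constructed. Summing over earlier scales bounds the derivatives of order $l$ of $P_r-u(0)$ by $O(\varepsilon^*r_0^{-l})$. Put
$$h_j(z)=F_j(P_r(z),V_j(\pi_j))-F_j(P_r(0),V_j(\pi_j)).$$
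Replacing $V_j$ by $v_j$ here costs $O(\varepsilon^*r^{1+\beta}/r_0)$. This is $o(\varepsilon_r)$ if $\beta>0$. If $\beta=0$, then $P_r$ is constant and the cost is zero. Thus on $A\cap B_r$
$$\langle n_j+o(1),P_r-u\rangle=f_j(\pi_j)+h_j+o(\varepsilon_r),\tag{1}$$
where $f_j(t)=F_j(P_r(0),v_j(t))$. Move $h_j(t,0)$ into $f_j$, so that $h_j$ vanishes at $\xi=0$.

For good points on a common leaf, (1) gives $h_j(t,\xi)-h_j(t,\xi')=O(\varepsilon_r)$. Such triples $(t,\xi,\xi')$ fill at least half of a ball of radius $r/2$. The Taylor remainder after degree $k$ is also $O(\varepsilon_r)$. By the Remez inequality, a polynomial of degree $k$ bounded on half of a ball is bounded, up to a constant factor, on all of it. Taking $\xi'=0$, we see that $h_j$ is $r$-small.

It follows that $|f_j(t)|\le C\varepsilon_r$ for $|t|<r/4$, outside a set of measure $O(\kappa r)$. By (1), $P_r-u=O(\varepsilon_r)$ wherever these bounds hold for a whole group.

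Fix $j$, and write $n_j=\sum\lambda_in_i$ over the other group. At points of $A$ where the bounds hold for that group,
$$f_j(\pi_j)=\sum\lambda_i\big(f_i(\pi_i)+h_i\big)-h_j+o(\varepsilon_r).$$
Truncate each $f_i$ at $\pm C\varepsilon_r$. Average the right side, without its error term, over a $j$-leaf with a smooth weight on $|\xi|<r/16$. The average $Q_j(t)$ is $r$-small: in the term containing $f_i$, use $\pi_i$ as a variable of integration, so that derivatives in $t$ fall on the weight. By (T), on every $r$-full leaf with $|t|<r/16$,
$$f_j=Q_j+O(\kappa\varepsilon_r)+o(\varepsilon_r).$$

Substitute this in (1) for $j\le m$, solve for $u$, and take the Taylor polynomial of degree $k$. This defines $P_{\theta r}$. At points of $A\cap B_{\theta r}$ whose leaves are $r$-full, the error is
$$O(\theta^{k+1}\varepsilon_r)+o(\varepsilon_r)\le\varepsilon_{\theta r}.$$
These points fill all but a fraction $o(1)$ of $B_{\theta r}$, which completes the induction. As $r\to0$ they also fill all but a vanishing fraction of $L\cap B_{\theta r}$. The $P_r$ converge to a polynomial $P$ with $P-P_r=O(r^\gamma)$ on $B_r$. $\square$

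### 2.3 Real encodings

On encoding spaces we use the maximum norm. A *$j$-graph* is the zero set of $u_j-\psi(u)$, where $\psi$ is independent of $u_j$ and $\frac12$-Lipschitz.

**Lemma 7.** Let $u:\tilde Z\to\mathbf R^m$ and $E_1,\dots,E_m\subseteq\tilde\Sigma$ be measurable. Suppose that for $(z,w)\in E_j$, the point $u(z)$ lies on a $j$-graph which depends measurably on $w$ and belongs to a fixed definable family. Then $u$ is flat at almost every $z$ whose fibres in all the $E_j$ are positive.

*Proof.* Discard all other $z$.

*Step 1: nondegenerate equations.* Within any positive subset of $E_j$, choose a positive set $P$, a measurable $v:\tilde W\to\mathbf R^k$, and a definable $\Gamma$ containing $(u(z),v(w))$ for $(z,w)\in P$. We require the fibres $\Gamma^v$ to lie in $j$-graphs. Minimize first their largest dimension, and then $k$. After shrinking $P$, we may take $\Gamma$ to be an analytic cell over an open cell of $\mathbf R^k$.

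We claim that for almost every $w$ with $P^w$ positive, there is no $\xi\ne0$ such that $(0,\xi)$ is tangent to $\Gamma$ at $(u(z),v(w))$ for almost all $z\in P^w$.

Otherwise choose such $\xi(w)$ measurably on a positive set. Tangency is an analytic condition on the connected fibre. Since the fibre dimension is minimal, even with $(v,\xi)$ as parameter, tangency holds on the whole fibre. Since $k$ is minimal, a positive part of $P$ lies over an open set carrying a nowhere zero analytic field $\xi(v)$ with $(0,\xi(v))$ tangent to $\Gamma$. Locally, slide $v(w)$ along this field to a fixed transversal hyperplane. This preserves membership in $\Gamma$ and lowers $k$, a contradiction.

Exhaust each $E_j$ by countably many such sets $P$. Describe each $\Gamma$ by countably many local systems of definable analytic equations $F=0$. By the claim, the gradients $\partial_vF$ span $\mathbf R^k$ along almost every positive $P^w$. The gradients $\partial_uF$, taken over all $j$ and $P$, span $\mathbf R^m$ along almost every fibre over $z$. Indeed, a vector $\xi$ orthogonal to all of them has $|\xi_j|\le\frac12|\xi|$ for every $j$. Both statements remain true after removing null sets from the fibres.

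*Step 2: expansions.* Take any positive set of $z$. By Fubini, we can fix all coordinates except $t$ of $2m$ neighbours, with distinct $y_3$, and one equation for each, so that on a positive subset $A$ the equations hold and their $u$-gradients form two bases. By Lusin's theorem, we may assume the continuity required in Lemma 6. Almost every point of $A$ is a density point in the whole space, along its $s$-line, and along almost every leaf through it.

So if each $v$ has expansions of order $\beta$ along $t$-lines almost everywhere, then $u$ has expansions of all orders below $\beta+1$ along $s$-lines almost everywhere. The symmetric statement holds for each $v$. Start with $\beta=0$ and iterate. At almost every $z_0$, we obtain a formal Taylor series $\hat u$ of $u$, valid also along almost every leaf. Hence, for almost every $w\in P_{z_0}$, the series $F(\hat u,v(w))$ vanishes on the formal leaf of $w$.

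*Step 3: $\hat u$ is constant.* Suppose not. By spanning, for some fixed $F$ the series $F(\hat u,v(w))$ is nonzero for a positive set of $w$. Write $\zeta=z-z_0$, with components $\zeta_0,\zeta_1,\zeta_2$ in the directions $s,x_1,x_2$. The leaf is
$$\zeta_0=\varphi(c+\zeta_1y_1)-\varphi(c)+\zeta_2y_3,\tag{2}$$
where $c$ is the preactivation at $z_0$. By Fubini, fix $c$ so that a positive set of $y'=(y_1,y_3)$ occurs, with $v$ in a fixed compact box on which $F$ is analytic.

Each Taylor coefficient of $F(\hat u,v)$ restricted to (2) is a polynomial in $y'$, whose coefficients are definable analytic functions of $v$. The function $\varphi$ enters only through the constants $\varphi^{(l)}(c)$. The ring of analytic germs along a compact box is Noetherian [Fr67]. So the common zero set of all these Taylor coefficients is definable.

Definable choice now gives a definable analytic $v(y')$ on a rectangle $\Omega$, such that $F(\hat u,v(y'))$ vanishes on (2) and one fixed coefficient of this series is nonzero.

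In $\mathbf R((\epsilon^{\mathbf Q}))$ put $\zeta=\epsilon\zeta^*$ and $p=\hat u(\zeta)$. Here $\zeta^*$ is a generic real vector for which the line $\zeta^*_0=\varphi'(c)\zeta^*_1y_1+\zeta^*_2y_3$ meets the interior of $\Omega$. Then $y'\mapsto F(p,v(y'))$ is not identically zero. It vanishes on the arc defined by (2), for $y_1$ in a fixed interval with real endpoints.

By Theorem 2(b), there are real $p$ and small real $\zeta$, with $\zeta_1\zeta_2\ne0$, having the same properties. The arc then lies in the zero set of a nonzero definable analytic function on $\Omega$. So a subarc is definable, and by (2) so is a restriction of $\varphi$. This contradicts our assumption. $\square$

### 2.4 Separating the variables

Encodings in $F$ can involve infinitely many scales, so that every standard part loses information. Sections 2.4–2.6 deal with this.

A *rectangle* is a product $D\times D'$ of sets definable over $F$. It is *$\varepsilon$-good* for $f(u,v)$ if on it either $f=0$, or
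$$f=\alpha(u)\beta(v)\,U,\qquad|U-1|\le\varepsilon,$$
with $\alpha,\beta$ definable and of constant nonzero sign. Given encodings $u,v$, we identify a rectangle with its preimage, which is a box. To *cover* a subset of ${}^*\Sigma$ means to cover $\nu$-almost all of it by countably many sets.

**Theorem 8.** For all encodings $u:{}^*Z\to F^m$ and $v:{}^*W\to F^k$, every $f$ definable over $F$, and every real $\varepsilon>0$, the $\varepsilon$-good rectangles cover ${}^*\Sigma$.

Applied to an indicator function, the theorem says that every definable relation is constant on the rectangles of some cover.

The proof is by induction on $k$, for all $m$ at once. The case $k=0$ is trivial. Write $v=(v',v_k)$, and let (IH) denote the theorem for $k-1$. By cell decomposition and Theorem 1, it is enough to treat
$$f=v_k-\Phi(u,v').\tag{3}$$
We write $f(z,w)$ for $f(u(z),v(w))$.

**Lemma 9.** Fix $z_0$ and small real $\varepsilon,\delta>0$, and put $f_0(w)=f(z_0,w)$. Then ${}^*\Sigma$ is covered by rectangles of two types:

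(i) the rectangle is $\varepsilon$-good for $f$, and $|f|\ge\delta|f_0|$ on it;

(ii) $f_0\ne0$ and $|f|\le4\delta|f_0|$ on it.

*Proof.* The difference $f-f_0$ does not involve $v_k$. Take $\varepsilon'$ much smaller than $\varepsilon\delta$. By (IH), use rectangles that are $\varepsilon'$-good for $f-f_0$ and on which $f_0$ has constant sign. If either function vanishes, we have type (i).

Otherwise $f=f_0(1+RU)$ with $R=\alpha\beta/f_0$. By Lemma 4(b), refine so that either $|R|>1/\varepsilon'$, or $R$ stays in an interval of length $\varepsilon'$. We have type (ii) if this interval comes within $2\delta$ of $-1$, and type (i) in all other cases. $\square$

Say that a function (3), with its encodings, has a *valley* on an internal set $A$ if
$$E=\{(z,w)\in{}^*\Sigma: z\in A,\ f(z,w)\ll f(z_0,w)\text{ for almost all }z_0\in A\}$$
is positive. If Theorem 8 fails for $f$, some positive set meets every $\varepsilon$-good rectangle in a null set. Lemma 9 and Fubini then give a valley.

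Suppose therefore that a valley exists, and choose one with $m$ minimal. Clearly $m\ge1$. We may shrink $A$ as long as it carries a positive part of $E$, and we may change coordinates definably.

By minimality, $u(z)$ avoids any given nowhere dense definable set, almost everywhere on $E$. With (IH), this lets us work on rectangles $D\times D'$ where $D$ is open and every $\Phi(\cdot,v')$ is $C^1$. It also lets us use any definable local diffeomorphism as a change of coordinates, after passing to an open piece on which it is injective.

**Lemma 10.** Let $d(u)$ be the distance from $u_i$ to a nonempty finite set depending definably on the other coordinates. Put $e=d\,|\partial_i\Phi|$. For every real $\varepsilon>0$, the set $E$ is covered by boxes on which $e>0$ and $|f|\le\varepsilon e$.

*Proof.* Suppose that on a positive $E_1\subseteq E$ we have $e(z,w)\ll f(z_0,w)$ for almost all $z_0\in A$. By (IH) and Lemma 3(b), we may assume that $E_1$ lies in a box $A_1\times B_1$, with $A_1\subseteq A$, on which
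$$e\asymp\alpha(z)\beta(w),\qquad|\Phi-\Phi_1|\le Ce .$$
Here $\alpha,\beta\ge0$, and $\Phi_1$ does not involve $u_i$.

Choose two independent $E_1$-neighbours $z,z^+$ of $w$. By (AC), some quantile $\alpha^*$ of $\alpha$ satisfies $\alpha(z)\le\alpha^*\le\alpha(z^+)$ with positive probability. For such $w$, replacing $\Phi$ by $\Phi_1$ changes $f(\cdot,w)$ by $O(e(z^+,w))$ throughout $A^-=A_1\cap\{\alpha\le\alpha^*\}$. This change is $\ll f(z_0,w)$ for almost all $z_0$. So $v_k-\Phi_1$ has a valley on $A^-$, contrary to the minimality of $m$.

By Fubini, then, countably many points $z_0$ suffice to give, for almost every $(z,w)\in E$,
$$f(z,w)\ll f(z_0,w),\qquad |f(z_0,w)|\le Ce(z,w)$$
with some real $C$. The first relation excludes type (i) in Lemma 9, for every $\delta$. By (IH) and Lemma 4(b), the second extends, with a larger $C$, to the boxes of a cover. Take $\delta$ small. $\square$

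### 2.5 Straightening a valley

**Lemma 11.** There are a choice of coordinates, a positive internal set $A$, internal sets $B_1,\dots,B_m$, and functions $f_j(u,w)=u_j-\psi_j(u,v(w))$, with $\psi_j$ definable, such that:

(a) for $w\in B_j$, the function $f_j(\cdot,w)$ defines a $j$-graph in $F^m$;

(b) almost every $z\in A$ has a positive fibre in each $E_j=E\cap(A\times B_j)$;

(c) on $E_j$, we have $f_j(u(z),w)\ll f_j(u(z_0),w)$ for almost all $z_0\in A$.

*Proof. Step 1: the gradients span.* Suppose that $\nabla_u\Phi$ is orthogonal to a nonzero encoding $n(z)$ on a positive part of $E$. By (IH), this holds on a rectangle with second side $D'$ which meets $E$ positively.

Assume that the first $r<m$ coordinates have the form $\Phi(\cdot,v'_j)$ with $v'_j\in D'$. By Lemma 10, $\partial_{r+1}\Phi\ne0$ on a smaller box meeting $E$ positively. So we can give coordinate $r+1$ this form as well. After $m$ steps we have $m$ independent gradients orthogonal to $n(z)$, which is absurd.

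*Step 2: diagonal dominance.* Take a positive internal $E^0\subseteq E$, and a positive internal set of $z$ whose fibres in $E^0$ have measure bounded below by a positive real. By Step 1, for almost all these $z$, no hyperplane contains a fraction $1/m$ of the gradients on the fibre.

The theorem on radial isotropic position ([B98], [F02]) applies to a finitely supported probability measure on $\mathbf R^m\setminus\{0\}$ giving each proper nonzero subspace $L$ mass less than $\dim L/m$. It gives an invertible linear map after which the unit directions have second moment matrix $I/m$. By rational approximation, we get a matrix encoding $g(z)$ for which the directions of $g\nabla\Phi$ on the fibre have second moment at least $I/(2m)$.

Apply (IH), with $(u,g)$ as first encoding, to cover $E^0$ by rectangles on which this direction varies by less than a small real number. For each of our $z$, there are $m$ of these rectangles which meet its fibre positively and whose directions have determinant bounded below in terms of $m$. The same $m$ rectangles serve a positive set of $z$. Call their second sides $D'_1,\dots,D'_m$. By definable choice, we may now take $g$ to be a definable function of $u$.

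Choose $v'_j\in D'_j$, and use $U_j=\Phi(\cdot,v'_j)$ as new coordinates. Put $\lambda_j=1/\|g\nabla U_j\|_2$. In these coordinates, on an open definable $D$,
$$\frac{|\partial_i\Phi|}{\lambda_i}\le\frac{16^{-m}}{2m}\cdot\frac{|\partial_j\Phi|}{\lambda_j}\qquad(i\ne j,\ v'\in D'_j),\tag{4}$$
and $\partial_j\Phi\ne0$. Shrinking again by (IH), we may assume that $|\partial_j\Phi|\asymp\alpha_j(u)\beta_j(v')$ on $D\times D'_j$.

*Step 3: the scales are constant.* Apply Lemma 3(a) in the variable $u_m$ to the functions $1_D,\lambda_j,\alpha_j$, obtaining a radius $d_m(u)$. Apply it in $u_{m-1}$ to these functions and $d_m$, and so on. Divide all the radii by $2^m$. Changing $u_1,\dots,u_m$ in turn shows that for $u\in D$,
$$Q(u)=\prod_i[u_i-d_i(u),u_i+d_i(u)]\subseteq D .$$
On $Q(u)$, each $\lambda_j$ and $\alpha_j$ is within a factor $2^m$ of its value at $u$.

Take a small real $\varepsilon$. By Lemma 10, there are boxes $A\times B_j$ inside $D\times D'_j$, satisfying (b), on which $d_i>0$ and $|f|\le\varepsilon d_i|\partial_i\Phi|$ for all $i$.

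Fix $z\in A$, and scale coordinate $i$ by $\lambda_i(u(z))$. Then $Q(u(z))$ contains the cube of radius $\rho(z)=\min_i\lambda_id_i$ about $u(z)$. For $w\in B_j$, the zero set of $f(\cdot,w)$ meets the $j$th axis through $u(z)$ at distance $O(\varepsilon\rho(z))$. By (4), it is a $\frac12$-Lipschitz graph across the cube.

Fix $w_j\in B_j$. By the contraction principle, the $m$ corresponding graphs have an isolated common point $p$ within $O(\varepsilon\rho(z))$ of $u(z)$. A definable set has finitely many isolated points. So after shrinking $A$, the point $p$ is the same for all $z\in A$.

Now scale coordinate $i$ by the constant $\lambda_i(p)$. Let $Q$ be the cube about $p$ of radius $2^{-m-1}\max_{z\in A}\rho(z)$. It lies in one of the sets $Q(u(z))$, and $u(A)$ lies near its centre. For $w\in B_j$, the zero set of $f(\cdot,w)$ is a $\frac12$-Lipschitz graph $u_j=\psi_j$ across $Q$, and on $Q$
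$$|f|\asymp\alpha_j(p)\,\beta_j(v')\,|u_j-\psi_j| .$$
This gives (c). Extend $\psi_j$ to $F^m$ by truncating each coordinate to $Q$, which gives (a). $\square$

### 2.6 There are no valleys

We derive a contradiction from Lemma 11.

Take a positive internal $A'\subseteq A$ and a rational $\theta\in(0,1)$. Choose a smallest closed cube, with centre $u_*$ and radius $\omega$, containing $u(z)$ for at least a fraction $\theta$ of $A'$. By (b) and (c), $\omega>0$. Taking $u(z_0)$ in this cube in (c), we find on $E_j$ that
$$f_j(u(z),w)\ll|u(z)-u_*|+\omega.\tag{5}$$

The *normalization* attached to $(A',\theta)$ is
$$\bar u(z)=\operatorname{st}\frac{u(z)-u_*}{\omega},\qquad \bar f_j(\xi,w)=\operatorname{st}\frac{f_j(u_*+\omega\xi,w)}{\omega}.$$
If $\bar u(z)$ is infinite, we also record its direction $n(z)$, with $|n(z)|=1$. The function $\bar f_j(\cdot,w)$ is either identically infinite or defines a real $j$-graph. By (5), on $E_j$:

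**(N)** If $\bar u(z)$ is finite, then $\bar f_j(\bar u(z),w)=0$. If $\bar u(z)$ is infinite and $\bar f_j(\cdot,w)$ is finite, then $|n_j(z)|\le\frac12$.

By closing off countably many times, choose rich algebras containing $A$ and the $B_j$ which make measurable the normalizations of all $A'$ in the first algebra. Pass to $\tilde Z$ and $\tilde W$ by Lemma 4(c). Let $\tilde E_j$ be the set of pairs of $\tilde\Sigma$ in $A\times B_j$ satisfying (N) for all these countably many normalizations. Almost every $z\in A$ has a positive fibre in each $\tilde E_j$.

By Theorem 2(a) and measurable selection, Lemma 7 applies. So each $\bar u$ is flat almost everywhere on the part of $A$ where it is finite.

Fix all coordinates except $t$ of two neighbours for each $j$, with distinct $y_3$. By Fubini, we can do this so that the set $\tilde A$ of $z$ whose $2m$ pairs lie in the respective $\tilde E_j$ is positive. Choose a density point $z_0\in\tilde A$ such that each $\bar u$ is either finite and flat at $z_0$, or infinite on a set of density one there. This gives a web at $z_0$, with one foliation for each $j$ in each group. *The web does not depend on the normalization.*

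For any normalization and any $\xi\in\mathbf R^m$, give points the level $|\bar u(z)-\xi|$ and leaves the level $|\bar f_j(\xi,w)|$. By (N), Lemma 5 applies. Choose $\theta$ close to $1$ in terms of its constant $\kappa$. Then choose $r$ small. Finally, choose $A'$ in the algebra approximating $B_{2r}$ with relative error less than $(1-\theta)/10$. We use the normalization of $(A',\theta)$.

Since $\bar u$ is finite on most of $B_{2r}$, the "finite" hypothesis of Lemma 5 holds at scale $r$. The lemma carries it to the scales $r/2,r/4,\dots$. So $\bar u$ is not infinite on a set of density one at $z_0$. It is therefore finite and flat there.

Take $\xi=\bar u(z_0)$ and $r_i=3r(1+c)^{-i}$. By flatness, for every $\gamma$ and all large $i$, the hypothesis of Lemma 5 holds at scale $r_i$ with $\varepsilon=r_i^\gamma$. After $i$ applications, every $r_1$-full leaf with $|t|<3r$ has level at most $4^ir_i^\gamma$. For large $\gamma$ this tends to $0$. So these leaves have level $0$.

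Hence $\bar u=\xi$ on all but a fraction $O(\eta(r_1))+o(1)$ of $B_{2r}$. This fraction depends only on the web, so we may assume that $r$ was chosen to make it less than $(1-\theta)/10$. Then a cube of radius $\omega/2$ contains $u(z)$ for more than a fraction $\theta$ of $A'$. This contradicts the choice of $\omega$, and Theorem 8 is proved. $\square$

### 2.7 Adding exponentiation

**Theorem 12.** Let $S$ be $M$-definable, and let $u,v$ be encodings. Then ${}^*\Sigma$ is covered by boxes on which the truth value of $(u(z),v(w))\in{}^*S$ is constant.

*Proof.* For $M=M_0$ this follows from Theorem 8. Otherwise, by Theorem 2(c), it is enough to treat the sign of one term. Suppose that a positive set $E$ meets every box of constant sign in a null set.

We process the subterms in order, restricting $E$ to smaller boxes and introducing functions $e_i=\exp\ell_i$. Let $\mathcal C_r$ consist of the $M_0$-definable functions of $e_1,\dots,e_r$ and of arbitrary encodings of $z$ and of $w$. We maintain that $\ell_i\in\mathcal C_{i-1}$, that each processed subterm lies in $\mathcal C_r$, and:

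**(\*)** For $h\in\mathcal C_r$, the set $E$ is covered by boxes on which either $h=0$, or $h$ has constant sign and $|h|\asymp\alpha(z)\beta(w)\prod e_i^{q_i}$ with $q_i\in\mathbf Q$.

For $r=0$ this is Theorem 8. Applying an $M_0$-definable function needs no argument.

For $\log h$, restrict to a box from (\*). There $\log h$ equals $\log\alpha+\log\beta+\sum q_i\ell_i$ plus a restricted logarithm of a member of $\mathcal C_r$. So it lies in $\mathcal C_r$.

For $\exp\ell$, suppose first that some function
$$\ell-a(z)-b(w)-\sum q_i\ell_i\tag{6}$$
is bounded by a real constant on a box meeting $E$ positively. On that box $\exp\ell\in\mathcal C_r$, and we restrict to it.

Otherwise put $e_{r+1}=\exp\ell$. For each real $C$, property (\*) covers $E$ by boxes on which (6) is everywhere greater than $C$ or everywhere less than $-C$. So for each $\theta\in\mathcal C_r$, the set $E$ is covered by boxes on which $e_{r+1}>2|\theta|$ or $e_{r+1}<|\theta|/2$, and $\theta$ has constant sign. There $e_{r+1}-\theta$ has constant sign, and its size is $\asymp e_{r+1}$ or $\asymp|\theta|$. Cell decomposition and Theorem 1 in the last variable give (\*) for $r+1$.

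At the end, (\*) for the whole term contradicts the choice of $E$. $\square$

### 2.8 Proof of the Main Theorem

Let $w^{\pm h}$ be $w$ with $t$ replaced by $t\pm h$. On $\Sigma$ we have $N(z,w^{\pm h})=\pm h$. We show that a definable simulator cannot distinguish these two outputs even on average.

**Theorem 13.** Suppose $\varphi$ is $M$-definable on no subinterval of $J$, and let $S$ be $M$-definable. Then
$$\lim_{h\to0}\ \sup_{u,v}\Big|\nu\{(u(z),v(w^{+h}))\in S\}-\nu\{(u(z),v(w^{-h}))\in S\}\Big|=0,$$
where the supremum is over Borel maps of finite range.

*Proof.* Otherwise take $h_n\to0$ and $u_n,v_n$ with difference at least $\varepsilon$, and form their ultraproduct. By Theorem 12, finitely many disjoint boxes $A\times B$ of constant truth value cover all but $\varepsilon/4$ of ${}^*\Sigma$.

An infinitesimal translation of $B$ does not change $\rho_B$. By Lemma 4(a), each box therefore keeps its measure under both shifts. So the difference is at most $\varepsilon/2$, a contradiction. $\square$

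Now suppose that $S$ simulates $\varphi$ on $J$. Given $h$, round $z$ and $w^{\pm h}$ to finite grids so fine that $N$ keeps its sign. Composing with the encodings of these grids makes the difference in Theorem 13 equal to $\nu(\Sigma)>0$. Hence some restriction of $\varphi$ is $M$-definable. For the converse, take $u$ and $v$ to be the identity. $\square$

## 3 Application to sigmoidal networks

The decision set of any sigmoidal architecture in the sense of [KM95] is definable in $\mathbf R_{\exp}$. This remains true if we add threshold, ReLU, division, logarithm or softmax gates. Apply the Main Theorem with $M_0$ the real field.

**Corollary 14.** If a fixed sigmoidal architecture simulates an analytic activation $\varphi$ on an interval, then $\varphi$ is definable in $\mathbf R_{\exp}$ on a subinterval.

Bianconi [Bi97] proved that no restriction of $\sin$ to an interval is definable in $\mathbf R_{\exp}$. He also proved that no restriction of $\exp$ is definable in the real field with restricted sine. The latter structure is a reduct of $\mathbf R_{\rm an}$ and defines $\arctan$. A restriction of $\arctan$ defines one of $\sin$, and a restriction of $\sigma$ defines one of $\exp$. Therefore:

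**Corollary 15.** On no interval does a fixed sigmoidal architecture simulate $\arctan$ or $\sin$. On no interval does a fixed architecture with arctangent and semialgebraic gates simulate $\sigma$.

Thus these two kinds of network both have finite VC dimension, but neither generates all the finite sign matrices of the other.

### 3.1 Sparse formulas

Sections 2.7 and 3.1 of [KM95] give VC bounds which are independent of degree. The sign matrices, however, do depend on it.

The neurons with $\varphi_d(y)=(1+y/d)^d$ on $(0,1)$ are uniformly definable in $\mathbf R_{\exp}$. So their VC dimensions are bounded independently of $d$. Each has a semialgebraic simulator, but no one semialgebraic set simulates them all. On finite sets, the nonzero signs for $\exp$ agree with those for $\varphi_d$ when $d$ is large. Such a set would therefore simulate $\exp$, contrary to the Main Theorem.

### 3.2 Trace definability

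A structure is trace definable in another [W25] if it injects into a power of the other so that each of its definable relations is the pullback of a definable relation.

**Corollary 16.** Let $M_1,M_2$ be structures as in the Main Theorem, and suppose $M_1$ is trace definable in a model of the theory of $M_2$. Then every $M_1$-definable function of one variable is $M_2$-definable near each point of a dense open set.

*Proof.* Such a function is piecewise analytic, by Theorem 2(c). On an interval of analyticity, the trace definition encodes the corresponding neuron in the given model; its parameters can be appended to the encodings. For each finite sign matrix, the existence of an encoding is a first-order statement. So it holds in $M_2$. Apply the Main Theorem on every subinterval. $\square$
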